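# A short proof of a corrected local convergence theorem for a multi-step method with divided differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George stated a convergence ball, error bounds and a uniqueness result for a derivative-free three-step method in a Banach space, under ω-type conditions on first-order divided differences. As printed, their theorem is false: we give a scalar counterexample. Changing one argument of one majorant function repairs it, and we give a short proof of the repaired theorem with no further assumption on the operator. The same proof yields the printed statement under an explicit extra inequality. We also show that convergence, on a different ball, needs only the center condition and the bounds on the two auxiliary points.

*AMS (2010) Subject Classification:* 65J15, 47J25, 49M15.

*Keywords and phrases:* multi-step method, divided difference, local convergence, radius of convergence.

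## 1. Introduction

Grau-Sánchez, Noguera and Amat [6] considered the iteration

$$\begin{aligned} y_n&=x_n-A_n^{-1}F(x_n),\\ z_n&=y_n-B_n^{-1}F(y_n),\\ x_{n+1}&=z_n-B_n^{-1}F(z_n),\end{aligned}\tag{1}$$

with $u_n=x_n+F(x_n)$, $v_n=x_n-F(x_n)$, $A_n=[u_n,v_n;F]$ and $B_n=2[y_n,x_n;F]-A_n$. Its purpose is to compute a solution $x^*$ of

$$F(x)=0.\tag{2}$$

Here $F\colon\Omega\subseteq X\to X$, and $X$ is a Banach space. Only one space can occur, since (1) adds $F(x)$ to $x$. A divided difference assigns to each pair $a,b\in\Omega$ a bounded linear operator $[a,b;F]$ on $X$ with $[a,b;F](a-b)=F(a)-F(b)$. We write $U(a,s)$ and $\bar U(a,s)$ for open and closed balls.

In [6], Taylor expansions give order six for smooth finite systems. Argyros and George [2, Theorem 2.1] stated a radius of convergence and error bounds without using higher derivatives. Their theorem is the subject of this note, and we know of no other proof or correction of it.

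**That theorem cannot be proved exactly as printed.** In [2, (24)] the distance $\|v_0-x^*\|$ is replaced by $\|F(x_0)\|=\|v_0-x_0\|$, which can be much smaller. In Example 3.1 all the hypotheses hold, yet a starting point in the asserted ball leads to a different zero. The repair, in the notation of Section 2, is to put $\omega_1(\varphi_0(t)t,\beta t)$ in place of $\omega_1(\varphi_0(t)t,\varphi_0(t)t)$ in the function $g_1$, and to compute the radius and the other bounds from this $g_1$. Theorem 2.1 below proves every conclusion of the repaired statement. It also contains the printed statement whenever the replacement made in [2] is valid on the domain of the hypotheses.

The operator decompositions in our proof are those of [2], but much of the surrounding argument can be removed. In [2] the radius comes from four auxiliary equations, each with a sign condition and an intermediate value argument, and the three substeps are estimated separately. We use the fact that the error factors obey one recursion. This orders them, so that only the last must be compared with $1$, and it lets one inequality settle both substeps involving $B_n$. No auxiliary equation, continuity or differentiability is used. The only outside fact is the Neumann series.

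Several of these devices appear elsewhere. Ferreira [5] defines the radius for Newton's method by a supremum and shows that the iteration map preserves the ball. Frozen Steffensen-type methods are treated in a unified way, without differentiability, in [3]. Proposition 2.3 adapts a center-condition estimate used for another method in [1]. Our counterexample exploits the scale dependence of Steffensen-type methods, discussed by Candela [4]. It uses an odd function of the kind familiar from sharpness results for Newton's method [5, 7].

Section 2 contains the convergence results. Section 3 gives the counterexample and revisits the two examples of [2].

## 2. Local convergence

Fix $\alpha,\beta\ge0$ and $0<\rho\le\infty$. Let $\omega_0$ on $[0,\infty)^2$, $\omega,\omega_1$ on $[0,\rho)^2$, and $\varphi_0,\varphi,\gamma$ on $[0,\rho)$ be nonnegative functions, nondecreasing in each variable. Put

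$$g_1(t)=\frac{\omega_1(\varphi_0(t)t,\gamma(t)t)}{1-\omega_0(\alpha t,\beta t)},\tag{3}$$

$$p(t)=\omega_0(g_1(t)t,t)+\omega\big((g_1(t)+\alpha)t,\varphi_0(t)t\big),\tag{4}$$

$$g_{i+1}(t)=\Big(1+\frac{\varphi(g_i(t)t)}{1-p(t)}\Big)g_i(t),\qquad i=1,2.\tag{5}$$

The function $\gamma$ lets us treat two statements at once: $\gamma\equiv\beta$ gives the repaired functions, and $\gamma=\varphi_0$ gives those printed in [2].

Call $t\in[0,\rho)$ *admissible* if (3)–(5) are defined at $t$, with positive denominators, and $g_3(t)<1$. For such $t$, (5) gives

$$0\le g_1(t)\le g_2(t)\le g_3(t)<1.\tag{6}$$

Decreasing $t$ increases no argument or numerator in (3)–(5) and decreases no denominator. Hence every smaller $t\ge0$ is admissible too, and the $g_i$ are nondecreasing on the admissible set.

**Theorem 2.1.** *Let $x^*\in\Omega$ solve (2), let $J$ be an invertible bounded linear operator on $X$, and set $\Omega_0=\Omega\cap U(x^*,\rho)$. Assume that for $a,b\in\Omega$,*

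$$\|J^{-1}([a,b;F]-J)\|\le\omega_0(\|a-x^*\|,\|b-x^*\|),\tag{7}$$

*and that for $a,b,c,d\in\Omega_0$, whenever the right-hand sides are defined,*

$$\|J^{-1}([a,b;F]-[c,x^*;F])\|\le\omega_1(\|a-c\|,\|b-x^*\|),\tag{8}$$

$$\|J^{-1}([a,b;F]-[c,d;F])\|\le\omega(\|a-c\|,\|b-d\|),\tag{9}$$

$$\|[a,x^*;F]\|\le\varphi_0(\|a-x^*\|),\qquad\|J^{-1}[a,x^*;F]\|\le\varphi(\|a-x^*\|),\tag{10}$$

$$\|I+[a,x^*;F]\|\le\alpha,\qquad\|I-[a,x^*;F]\|\le\beta.\tag{11}$$

*Take $\gamma\equiv\beta$ or, more generally, any $\gamma$ as above with*

$$\|a-F(a)-x^*\|\le\gamma(\|a-x^*\|)\,\|a-x^*\|\qquad(a\in\Omega_0).\tag{12}$$

*Let $r>0$ be such that every $t\in[0,r)$ is admissible and*

$$\bar U(x^*,\max\{\alpha r,\beta r,r\})\subseteq\Omega.\tag{13}$$

*Then for every $x_0\in U(x^*,r)$ the iteration (1) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad\|z_n-x^*\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n,\tag{14}$$

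*and each right-hand side is at most $t_n<r$. If $R_1>0$ satisfies $\omega_0(R_1,0)<1$ or $\omega_0(0,R_1)<1$, then $F$ has no other zero in $\Omega\cap\bar U(x^*,R_1)$.*

*Proof.* Translate so that $x^*=0$. Then $F(w)=[w,0;F]w$ on $\Omega$, and in particular (11) gives (12) for $\gamma\equiv\beta$. By the Neumann series, for any bounded linear operator $M$,

$$\|J^{-1}(M-J)\|\le q<1\quad\Longrightarrow\quad M\text{ is invertible and }\|M^{-1}J\|\le\frac1{1-q}.\tag{15}$$

Consider one pass of (1) from a point $x$ with $t=\|x\|<r$. We drop the index $n$ and the argument $t$ of $g_i$ and $p$. By (10)–(12),

$$\|u-x\|=\|x-v\|\le\varphi_0(t)t,\qquad\|u\|\le\alpha t,\qquad\|v\|\le\min\{\beta,\gamma(t)\}\,t.$$

Since (3) and (4) are defined at $t$, both $\gamma(t)t$ and $\alpha t$ are less than $\rho$. With (13), this shows that $\Omega_0$ contains $u$, $v$ and $\bar U(0,t)$.

By (7), we may apply (15) to $A$ with $q=\omega_0(\alpha t,\beta t)$. Then (8) gives

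$$\|y\|=\big\|A^{-1}([u,v;F]-[x,0;F])x\big\|\le g_1t.$$

Thus $y\in\Omega_0$ by (6), and $\|y-u\|\le(g_1+\alpha)t$. Since

$$B-J=([y,x;F]-J)+([y,x;F]-[u,v;F]),$$

(7) and (9) let us apply (15) to $B$ with $q=p$. Now let $\|w\|\le g_it$, where $i=1$ or $2$. Then $w\in\Omega_0$ by (6), and (10) gives

$$\|w-B^{-1}F(w)\|\le\Big(1+\frac{\varphi(g_it)}{1-p}\Big)g_it=g_{i+1}t.$$

Taking $w=y$ and then $w=z$ proves (14) for this pass. The pass does not increase the norm, so it can be repeated indefinitely. As $g_3$ is nondecreasing, $t_n\le g_3(t_0)^nt_0\to0$.

Finally, let $F(w)=0$ with $\|w\|\le R_1$. Both $[w,0;F]$ and $[0,w;F]$ annihilate $w$, and one of them is invertible by (7) and (15). Hence $w=0$. ∎

**Remark 2.2.** The setting of [2] is the case in which $F$ is continuously differentiable, $J=F'(x^*)$, the scalar functions are continuous, $\omega_0(0,0)=0$, and

$$\rho=r_0:=\sup\{t\ge0:\omega_0(\alpha t,\beta t)<1\}.$$

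Conditions (7)–(11) and (13) are then the hypotheses imposed there. The radius in [2] is the least of the first roots of $g_i(t)=1$, $i=1,2,3$. It is constructed so that $g_i(t)$ and $p(t)$ are defined and less than $1$ for $t<r$ (see [2, (8), (9)]), and so these $t$ are admissible. This has two consequences.

- With $\gamma\equiv\beta$, we obtain all of [2, Theorem 2.1] with the repaired $g_1$, on the whole ball that its construction then gives.
- With $\gamma=\varphi_0$, we obtain the printed radius and the printed bounds, provided that (12) holds for this choice. It does if $\beta\le\varphi_0(0)$. It also does if the inequality $\|a-F(a)-x^*\|\le\|F(a)\|$ used in [2, (24)] holds on $\Omega_0$.

Continuity and conditions at $t=0$ serve only to produce a positive radius. If the scalar functions are continuous and $0$ is admissible, then so are all small $t>0$. In particular, this applies to continuous data with $\omega_0,\omega,\omega_1$ vanishing at $(0,0)$.

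If the particular bounds (14) are not required, conditions (8)–(10) can be dropped, and one estimate covers all three substeps.

**Proposition 2.3.** *With $x^*$, $J$ and $\Omega_0$ as in Theorem 2.1, assume only (7) and (11), and put*

$$q(t)=2\omega_0(t,t)+\omega_0(\alpha t,\beta t),\qquad k(t)=\frac{q(t)+\omega_0(t,0)}{1-q(t)}.$$

*Let $0<r\le\rho$ be a real number satisfying (13), and suppose that $2q(t)+\omega_0(t,0)<1$ for $0\le t<r$. Then for every $x_0\in U(x^*,r)$ the iteration (1) is well defined, stays in $U(x^*,r)$ and converges to $x^*$, with $t_{n+1}\le k(t_n)^3t_n$.*

*Proof.* Again let $x^*=0$ and $t=\|x\|<r$, so that $0\le k(t)<1$. If $\|J^{-1}(M-J)\|\le q(t)$ and $\|w\|\le t$, then (7) and (15) give

$$\|w-M^{-1}F(w)\|=\big\|M^{-1}\big((M-J)-([w,0;F]-J)\big)w\big\|\le k(t)\|w\|.$$

By (7), (11) and (13), this applies to $M=A$, so $\|y\|\le t$. It therefore applies to $M=B$, because $B-J=2([y,x;F]-J)-(A-J)$. Each substep thus multiplies the norm by at most $k(t)$. As $k$ is nondecreasing on $[0,r)$, we get $t_n\le k(t_0)^{3n}t_0\to0$. ∎

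Such an $r$ exists whenever $x^*$ is interior to $\Omega$ and $\omega_0$ is continuous with $\omega_0(0,0)=0$. So the hypotheses of [2] always give convergence on some ball.

## 3. Numerical examples

Throughout, $[a,b;F]=\int_0^1F'(b+\theta(a-b))\,d\theta$, $x^*=0$ and $J=F'(0)$. If $\Omega$ is convex and $J^{-1}F'$ is Lipschitz on $\Omega$ with constant $L$, integration shows that (7)–(9) hold with

$$\omega_0(s,t)=\omega_1(s,t)=\omega(s,t)=\tfrac L2(s+t).\tag{16}$$

**Example 3.1** (the printed theorem fails). Let $X=\Omega=\mathbb R$, $\varepsilon=10^{-4}$ and

$$F(x)=\varepsilon x(1-|x|).$$

Then $F'(x)=\varepsilon(1-2|x|)$ is continuous, $J=\varepsilon$, and (16) applies with $L=2$. Since $[a,0;F]=\varepsilon(1-|a|)$, conditions (10) and (11) hold with

$$\varphi_0\equiv\varepsilon,\quad\varphi\equiv1,\quad\alpha=1+\varepsilon,\quad\beta=1,\quad\rho=r_0=\frac1{2+\varepsilon}.$$

The conditions of [2] at $t=0$ hold because $\omega_0,\omega,\omega_1$ vanish at the origin, and (13) is trivial. So all hypotheses of [2, Theorem 2.1] are met. Its functions are

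$$g_1(t)=\frac{2\varepsilon t}{1-(2+\varepsilon)t},\qquad p(t)=2(1+\varepsilon+g_1(t))t,\qquad g_3(t)=\Big(1+\frac1{1-p(t)}\Big)^2g_1(t).$$

At $t=0.42$ we have $g_1<0.001$, $p<0.85$ and $g_2\le g_3<8^2\cdot0.001<1$. All arguments in (3)–(5) are then less than $0.43<r_0$. The printed radius therefore exceeds $0.42$.

For $0<x_0\le0.42$ both $u_0$ and $v_0$ are positive, so

$$A_0=\varepsilon(1-2x_0),\qquad y_0=-\frac{x_0^2}{1-2x_0}.$$

Take $x_0=\sqrt2-1<0.42$. Then $x_0^2=1-2x_0$, so $y_0=-1$, which is another zero of $F$. It follows that $[y_0,x_0;F]=F(x_0)/(x_0-y_0)=A_0$. Hence $B_0=A_0\ne0$ and $z_0=x_1=-1$. From then on $A_n=B_n=F'(-1)=-\varepsilon$ and $x_n=-1$. The sequence leaves the asserted ball and does not converge to $x^*$.

A smaller radius would not save the printed error bounds, since $|y_0|>x_0^2>g_1(x_0)x_0$ for all $x_0\in(0,0.42]$. So $g_1$ itself has to change.

The repaired function is $g_1(t)=(1+\varepsilon)t/(1-(2+\varepsilon)t)$. At $t=0.12$ it gives $g_1<0.16$, $p<0.28$ and $g_3<2.4^2\cdot0.16<1$. Theorem 2.1 thus applies with $r=0.12$.

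The next two examples show that the balls reported in [2, Section 3] are nevertheless balls of convergence.

**Example 3.2.** Let $\Omega$ be the closed unit ball of $\mathbb R^3$ in the maximum norm and, as in [2, Example 3.1], let

$$F(w)=\Big(e^{w_1}-1,\ \tfrac{e-1}2w_2^2+w_2,\ w_3\Big)^T.$$

Here $J=I$ and $\|F'(w)-I\|\le(e-1)\|w\|$, so (7) holds with $\omega_0(s,t)=\frac{e-1}2(s+t)$. For $\rho=1/(e-1)$ we have $\|[a,0;F]-I\|\le\frac12$ on $\Omega_0$, which allows $\alpha=\frac52$ and $\beta=\frac12$. Then $2q(t)+\omega_0(t,0)=\frac{15}2(e-1)t$, and Proposition 2.3 applies with

$$r=\frac2{15(e-1)}>0.077.$$

The radius reported in [2] is $0.0578$.

**Example 3.3.** Let $\Omega$ be the closed unit ball of $C[0,1]$ and, as in [2, Example 3.2], let

$$F(x)(s)=x(s)-\frac12\int_0^1K(s,\tau)x(\tau)^2\,d\tau,\qquad K(s,\tau)=\min\{s,\tau\}-s\tau.$$

Here $J=I$. Since $K\ge0$ and $\int_0^1K(s,\tau)\,d\tau\le\frac18$, (16) applies with $L=\frac18$, and $\|[a,0;F]-I\|\le\frac1{16}$ on $\Omega$. We take $\rho=\infty$, $\alpha=\frac{33}{16}$, $\beta=\frac1{16}$ and $\varphi_0=\varphi\equiv\frac{17}{16}$.

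As $\beta\le\varphi_0(0)$, the printed choice $\gamma=\varphi_0$ is allowed. At $t=\frac12$ it gives $g_1=\frac{17}{239}<0.08$, $p<0.15$ and $g_3<2.25^2\cdot0.08<1$. Theorem 2.1 therefore applies with

$$r=\frac{16}{33}>0.48,$$

the largest value that (13) permits. The radius reported in [2] is $0.1214$.
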